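\documentclass[a4paper,10pt]{article}
\usepackage{indentfirst}
\usepackage{amsmath, amssymb}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}[1][Proof]
{\par\noindent{\bf #1.}\newline}
{\hfill$\scriptstyle\blacksquare$\par\medskip}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{About a short proof of convergence to Nash--Wardrop equilibrium for imitation dynamics with summable relative noise in Beckmann's model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section[Imitation dynamics in Beckmann's model]{Imitation dynamics in Beckmann's model\footnote{The model is from \cite{BMW}; the dynamics and the convergence statement are from \cite{GN}. That statement is false without an assumption on the noise (Example 1). We prove it under conditions \eqref{N1}, \eqref{N2} below.}}

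Take a road network with a finite set of arcs $E$ and a finite set $W$ of origin--destination pairs. A pair $w$ has a demand $d_w>0$ and a finite nonempty set of routes $P_w$. Let $P$ be the disjoint union of the sets $P_w$, and $\Theta$ the arc--route incidence matrix. Route flows belong to
\[
X=\Bigl\{x\ge 0\colon \sum_{p\in P_w}x_p=d_w,\ w\in W\Bigr\},
\]
and the arc flows are $y=\Theta x$. The arc costs $\tau_e(y_e)$ are nondecreasing and Lipschitz on bounded intervals. The vector of route costs $G(x)=\Theta^{\top}\tau(\Theta x)$ is the gradient of the convex function
\[
\Psi(x)=\sum_{e\in E}\int_0^{y_e}\tau_e(t)\,dt .
\]
Thus, if $L$ is a Lipschitz constant of $G$ on $X$,
\begin{equation}\label{taylor}
0\le \Psi(z)-\Psi(x)-\langle G(x),z-x\rangle\le \tfrac L2|z-x|^2,\qquad x,z\in X.
\end{equation}
A flow is a Nash--Wardrop \emph{equilibrium} if each pair uses only its cheapest routes, or equivalently if it minimizes $\Psi$ on $X$. Denote the minimum by $\Psi^*$, and the set of routes used in at least one equilibrium by $P^*$.

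Fix $T>0$ and numbers $\gamma_n\in(0,1]$. For the flow $x(n)$ at step $n\ge1$ and for $p\in P_w$ put
\[
m_p(n)=\max\{x_p(n),1/n\},\qquad
r_p(n)=\frac{d_w\exp(-G_p(x(n))/T)}{\sum_{q\in P_w}m_q(n)\exp(-G_q(x(n))/T)},
\]
and $b_p(n)=m_p(n)r_p(n)$, so that $b(n)\in X$. Under the rule of Gasnikova and Nagapetyan \cite{GN}, a player of the pair $w$ reconsiders his route with probability $\gamma_n$, and in that case draws $p\in P_w$ with probability $b_p(n)/d_w$. If $\Ex_n$ is the expectation given the history $\mathcal F_n$ up to step $n$, this gives
\begin{equation}\label{mean}
\Ex_n\,x(n+1)=\mu(n):=(1-\gamma_n)x(n)+\gamma_n b(n).
\end{equation}
Note that $\mu_p(n)>0$. We write $\xi(n)=x(n+1)-\mu(n)$ for the noise and $\sigma_p^2(n)=\Ex_n\,\xi_p(n)^2$ for its variance.

Theorem 1 of \cite{GN} asserts that, for small $T$ and
\begin{equation}\label{steps}
\sum_n\gamma_n=\infty,\qquad \sum_n\gamma_n^2<\infty,
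\end{equation}
almost surely $\Psi(x(n))\to\Psi^*$, and $x(n)$ tends to the equilibrium if there is only one. For a fixed finite number of players this is false (Example 1). So the smallness of the noise, which is used tacitly in \cite{GN}, has to be made part of the statement.

\begin{theorem}\label{th:1}
Let $T>0$ be arbitrary, let \eqref{steps} hold, and let $x(n)\in X$ be any adapted process satisfying \eqref{mean}. Suppose that almost surely
\begin{align}
&\sum_n\sigma_p^2(n)<\infty &&\text{for } p\in P,\tag{N1}\label{N1}\\
&\sum_n\sigma_p^2(n)/\mu_p(n)^2<\infty &&\text{for } p\in P^*.\tag{N2}\label{N2}
\end{align}
Then almost surely $x(n)$ converges to an equilibrium, possibly a random one. In particular, $\Psi(x(n))\to\Psi^*$.
\end{theorem}

The initial flow may lie on the boundary of $X$, and the equilibrium need not be unique. So we also obtain the convergence of $x(n)$ that is stated without proof in Theorem 2 of \cite{GN}. The two noise conditions compare with \cite{GN} as follows.

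\begin{itemize}
\item For a continuum of players $x(n+1)=\mu(n)$, and both conditions hold trivially. This is the usual meaning of the competitive market hypothesis mentioned in \cite{GN}; see \cite{GLM,KDB}.
\item The sketch of proof in \cite{GN} assumes $x_p(n)\ge1$ for all $p$ (Lemma 2 there). It also takes the second-order Taylor term to be $O(\gamma_n^2)$ (Lemma 3 there), which we read as $\sigma_p^2(n)=O(\gamma_n^2)$. These two assumptions imply \eqref{N1} and \eqref{N2}.
\item If the equilibrium $x^*$ is unique and \eqref{N1} holds, then \eqref{N2} is \emph{necessary} for the conclusion. Indeed, $x(n)\to x^*$ gives $\mu_p(n)\to x_p^*>0$ for $p\in P^*$.
\end{itemize}

\textbf{Example 1 (A fixed finite population).}
Let $d$ players of unit weight choose independently between two parallel arcs with $\tau_e(y)=y$. Then $\Psi(x)-\Psi^*=(x_1-d/2)^2$. For odd $d$ this is never below $1/4$. For even $d$, convergence would require the process to stay at the equilibrium from some step on. But at the equilibrium exactly one player switches with probability $d(\gamma_n/2)(1-\gamma_n/2)^{d-1}\ge2^{-d}\gamma_n$, and $\sum\gamma_n=\infty$. Hence $\Pb(\Psi(x(n))\to\Psi^*)=0$ for all $d$ and $T$.

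For $d=1$ and $\gamma_n=1/n$ the player switches with probability at most $\gamma_n^2\exp(1/T)$. Thus even the bound $\sigma_p^2(n)=O(\gamma_n^2)$ is not enough by itself.

\medskip
Finite populations do converge if they grow fast enough.

\begin{theorem}\label{th:2}
Let $T>0$ and let \eqref{steps} hold. Suppose that at step $n$ the flow on each route is divided, in an $\mathcal F_n$-measurable way, among finitely many players, each carrying at most a nonrandom amount $\varepsilon_n>0$. Given $\mathcal F_n$, the players follow the rule above independently.

{\rm(a)} If $\sum n\gamma_n\varepsilon_n<\infty$, for instance if $\varepsilon_n=O(n^{-2})$, then \eqref{N1} and \eqref{N2} hold, so Theorem \ref{th:1} applies.

{\rm(b)} If $\varepsilon_n$ is nonincreasing and $\varepsilon_n=O(\gamma_n)$, then almost surely $\Psi(x(n))\to\Psi^*$, and $x(n)$ tends to the equilibrium if it is unique.
\end{theorem}

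The short proof is that of Theorem \ref{th:1}, and it does not use Theorem \ref{th:2}. Part (b) is a complement with a longer argument of its own. We include it because players of size $O(\gamma_n)$ produce the $O(\gamma_n^2)$ remainder used in \cite{GN}.

We know of no earlier complete proof for this discrete-time rule. The sketch in \cite{GN} works with $\Psi$ alone. It needs a localization theorem, an unproved estimate of the drift near the equilibrium, a lemma on recursive inequalities and a maximal inequality. It also sets aside the boundary of $X$, where imitation has rest points that are not equilibria. For imitation in continuous time see \cite{San,GLM,ZCF}; in \cite{ZCF} those rest points are excluded by a separate argument. For discrete approximations of the replicator equation, \cite{KDB} combines regret bounds with the theory of stochastic approximation. Below, the single inequality \eqref{key} replaces all of these tools.

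\section[Proof of Theorem \ref{th:1}]{Proof of Theorem \ref{th:1}\footnote{The ingredients have known sources. Relative entropy to an equilibrium is the classical Lyapunov function of the replicator equation, and is used in \cite{MM} to prove convergence to a single Wardrop flow. Adding the objective to a distance is the device used for continuous gradient projection in \cite{Ant,Bol}. Lemma \ref{lemma:1} is a form of the basic inequality of entropic mirror descent. Logarithms of a damped multiplicative update are summed in \cite{OLL}. The last step is the standard argument for almost monotone sequences, cf.\ \cite{RS}.}}

We use one fact from probability theory:

\smallskip
(M) \emph{Let $\eta_n$ be $\mathcal F_{n+1}$-measurable and square integrable, with $\Ex_n\eta_n=0$ and $\sum\Ex_n\eta_n^2<\infty$ a.s. Then $\sum\eta_n$ and $\sum\eta_n^2$ converge a.s.}

\smallskip\noindent
This is the martingale convergence theorem \cite[Theorem 2.17]{HH}, applied to $\eta_n$ with exponent $2$ and to $\eta_n^2-\Ex_n\eta_n^2$ with exponent $1$. We often omit the argument $n$, and write $G$ for $G(x(n))$.

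\begin{lemma}\label{lemma:1}
For every $z\in X$,
\[
\langle G,b-z\rangle\le T\sum_p z_p\ln r_p+T|P|/n .
\]
\end{lemma}
\begin{Proof}
The quantity $G_p+T\ln r_p$ is constant on each $P_w$, and $b-z$ sums to zero on each $P_w$. Hence $\langle G,b-z\rangle=T\sum z_p\ln r_p+T\sum b_p\ln(1/r_p)$. Since $\ln t\le t-1$,
\[
\sum_p b_p\ln(1/r_p)\le\sum_p(m_p-b_p)=\sum_p(m_p-x_p)\le|P|/n .
\]
\end{Proof}

\begin{Proof}[Proof of Theorem \ref{th:1}]
Write $x_p(n+1)=\mu_p(n)(1+\rho_p(n))$, where $\rho_p=\xi_p/\mu_p$ is a bounded random variable for each $n$. By \eqref{N1}, \eqref{N2} and (M), the series
\[
\sum_n\langle G,\xi\rangle,\qquad \sum_n|\xi|^2,\qquad \sum_n\rho_p,\qquad \sum_n\rho_p^2\qquad(p\in P^*)
\]
converge almost surely. Fix an outcome for which they do; the rest of the proof is deterministic. After discarding finitely many steps, we have for $p\in P^*$ that $x_p(n)>0$ and that $\sum_n\ln(1+\rho_p)$ converges. Let $\theta_n$ stand for the general term of a convergent series, not always the same one. By \eqref{steps}, both $\gamma_n^2$ and $\gamma_n/n$ are such terms.

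Since $x(n+1)-x(n)=\gamma_n(b-x)+\xi$, inequality \eqref{taylor} gives
\begin{equation}\label{dpsi}
\Psi(x(n+1))-\Psi(x(n))=\gamma_n\langle G,b-x\rangle+\theta_n .
\end{equation}
Since $\mu_p\ge x_p(1-\gamma_n+\gamma_nr_p)$ and the logarithm is concave,
\begin{equation}\label{dlog}
\ln x_p(n+1)-\ln x_p(n)\ge\gamma_n\ln r_p+\theta_n,\qquad p\in P^*.
\end{equation}
For an equilibrium $z$ define
\[
H_z(x)=\Psi(x)-\Psi^*+T\sum_{p\colon z_p>0}z_p\ln\frac{z_p}{x_p}\ \ge\ T\sum_p\bigl(\sqrt{z_p}-\sqrt{x_p}\bigr)^2 .
\]
The lower bound follows from $z_p\ln(z_p/x_p)\ge2z_p-2\sqrt{z_px_p}$ and $\sum z_p=\sum x_p$. Now use \eqref{dpsi} and \eqref{dlog}, then Lemma \ref{lemma:1}, then \eqref{taylor}:
\begin{equation}\label{key}
\begin{split}
H_z(x(n+1))-H_z(x(n))
&\le\gamma_n\Bigl(\langle G,b-x\rangle-T\sum_pz_p\ln r_p\Bigr)+\theta_n\\
&\le\gamma_n\langle G,z-x\rangle+\theta_n\\
&\le-\gamma_n\bigl(\Psi(x(n))-\Psi^*\bigr)+\theta_n .
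\end{split}
\end{equation}
So $H_z(x(n))+\sum_{k\ge n}\theta_k$ is nonincreasing and bounded below. Therefore $H_z(x(n))$ converges for \emph{every} equilibrium $z$, and $\sum\gamma_n(\Psi(x(n))-\Psi^*)<\infty$.

As $\sum\gamma_n=\infty$ and $X$ is compact, a subsequence of $x(n)$ tends to some equilibrium $z$. Along it $H_z(x(n))\to0$. Hence the whole sequence $H_z(x(n))$ tends to $0$, and $x(n)\to z$.
\end{Proof}

\begin{remark}
For a continuum of players the error in \eqref{key} is at most $\frac12LR^2\gamma_n^2+T|P|\gamma_n/n$, where $R$ is the diameter of $X$, and this bound does not need \eqref{steps}. If all $x_p(1)>0$ and $\gamma_n\equiv\gamma$, summation and convexity give
\[
\Psi\Bigl(\frac1N\sum_{n=1}^Nx(n)\Bigr)-\Psi^*\le\frac{H_z(x(1))}{\gamma N}+\frac{LR^2\gamma}2+\frac{T|P|(1+\ln N)}N .
\]
For $\gamma=N^{-1/2}$ this is $O(N^{-1/2})$, the rate in Theorem 3 of \cite{GN}.
\end{remark}

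\section[Proof of Theorem \ref{th:2}]{Proof of Theorem \ref{th:2}\footnote{The danger here is that noise keeps a good route empty. The same effect is studied for the two-armed bandit algorithm in \cite{LPT}. The function $D$ below is, up to sign, the drift computed in Lemma 2 of \cite{GN}.}}

Since $G$ is bounded on $X$, there are constants $0<c\le1/2$ and $C$ with $2c\le r_p(n)\le C-1$. A player on $p\in P_w$ leaves it with probability at most $\gamma_n$. Any other player of $w$ joins it with probability $\gamma_nb_p/d_w$. By independence,
\begin{equation}\label{var}
\sigma_p^2(n)\le\varepsilon_n\gamma_n(x_p+b_p)\le C\varepsilon_n\gamma_nm_p(n).
\end{equation}
In both cases $\sum\varepsilon_n\gamma_n<\infty$. So \eqref{N1} holds, and $\sum\xi(n)$ converges a.s.\ by (M).

\medskip
\begin{Proof}[Proof of part (a)]
Fix $p$ and put $\eta_n=\xi_p/m_p$ and $v_n=x_p/m_p=\min\{1,nx_p(n)\}$. By \eqref{var}, $\Ex_n\eta_n^2\le Cn\gamma_n\varepsilon_n$, which is summable. Since $\mu_p\ge(1-\gamma_n)v_nm_p$, condition \eqref{N2} will follow from $\liminf v_n\ge c$.

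From $n+1\ge1/m_p(n)$ we get
\[
v_{n+1}\ge\min\{1,\ (1-\gamma_n)v_n+2c\gamma_n+\eta_n\}.
\]
By (M), the tails $t_n=\sum_{k\ge n}\eta_k$ tend to $0$ a.s. Put $u_n=v_n+t_n$. Once $|t_n|,|t_{n+1}|\le c$, we have $u_{n+1}\ge\min\{c,\ (1-\gamma_n)u_n+c\gamma_n\}$, and so $(c-u_{n+1})_+\le(1-\gamma_n)(c-u_n)_+$. As $\sum\gamma_n=\infty$, this gives $\liminf v_n=\liminf u_n\ge c$.
\end{Proof}

\begin{lemma}\label{lemma:2}
Under the assumptions of part {\rm(b)}, $\liminf_n r_p(n)\le1$ a.s.\ for every $p$.
\end{lemma}
\begin{Proof}
Fix $p$, $a>0$ and $n_0$. For $n\ge n_0$ let $A_n$ be the event that $r_p(k)\ge1+a$ for $n_0\le k\le n$, and let $A=\bigcap A_n$. It suffices to show that $\Pb(A)=0$. On $A_n$,
\[
\delta_n:=\mu_p(n)-x_p(n)\ge a\gamma_nm_p(n).
\]
Since $x_p(n)$ is bounded and $\sum\xi_p(n)$ converges, $\sum\delta_n<\infty$ a.s.\ on $A$. Then $x_p(n)$ converges and $\sum\gamma_nx_p(n)<\infty$. Thus $x_p(n)\to0$ a.s.\ on $A$.

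Put $h_n=2C\varepsilon_n/a$, so that $\sigma_p^2(n)\le h_n\delta_n/2$ on $A_n$ by \eqref{var}. The function $f_h(t)=h/(h+t)\le1$, $t\ge0$, satisfies
\[
f_h(t)=f_h(\mu_p)+f_h'(\mu_p)(t-\mu_p)+f_h(t)\frac{(t-\mu_p)^2}{(h+\mu_p)^2},
\]
and $f_h(x_p)-f_h(\mu_p)\ge h\delta_n/(h+\mu_p)^2$ on $A_n$. Hence on $A_n$, for $h\ge h_n$,
\begin{equation}\label{super}
\Ex_nf_h(x_p(n+1))\le f_h(x_p)-\tfrac12\bigl(f_h(x_p)-f_h(\mu_p)\bigr).
\end{equation}
Let $U_n(h)=\Ex[\mathbf 1_{A_n}f_h(x_p(n))]$. The $h_k$ are nonincreasing, so by \eqref{super} the sequence $U_k(h_n)$, $k\ge n$, is nonincreasing. Its limit is $\Pb(A)$, and therefore $U_n(h_n)\ge\Pb(A)$.

Next, $\varepsilon_n=O(\gamma_n)$ gives $\delta_n\ge a\gamma_n/n\ge\kappa h_n/n$ on $A_n$, with a constant $\kappa\in(0,1]$. For $h=h_n$ this means $1/f_h(\mu_p)\ge1/f_h(x_p)+\kappa/n$, whence $f_h(x_p)-f_h(\mu_p)\ge\kappa f_h(x_p)^2/(2n)$. As $f_h$ is nondecreasing in $h$, \eqref{super} and Jensen's inequality yield
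\[
0\le U_{n+1}(h_{n+1})\le U_{n+1}(h_n)\le U_n(h_n)-\frac{\kappa}{4n}\,\Pb(A)^2 .
\]
The harmonic series diverges, so $\Pb(A)=0$.
\end{Proof}

\begin{Proof}[Proof of part (b)]
Define on $X$ the continuous functions
\[
s_p(x)=\frac{d_w\exp(-G_p(x)/T)}{\sum_{q\in P_w}x_q\exp(-G_q(x)/T)},\qquad
D(x)=T\sum_px_p(s_p-1)\ln s_p\ge0 .
\]
We have $r_p=s_p+O(1/n)$ and $b_p=x_ps_p+O(1/n)$ at $x=x(n)$. On each $P_w$ the quantity $G_p+T\ln s_p$ is constant and $x_p(s_p-1)$ sums to zero. Hence $\langle G,b-x\rangle=-D(x(n))+O(1/n)$.

Relation \eqref{dpsi} needed only \eqref{N1}. It now shows that, almost surely, $\Psi(x(n))$ converges and $\sum\gamma_nD(x(n))<\infty$. So $x(n)$ has a limit point $z$ with $D(z)=0$, that is, $s_p(z)=1$ whenever $z_p>0$. We will show that $s_p(z)\le1$ for all $p$. Then $z$ is an equilibrium and $\Psi(x(n))\to\Psi^*$, and the claim about a unique equilibrium follows by compactness.

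First, $s$ takes finitely many values on $\{D=0\}$. Indeed, at a zero of $D$ all used routes of a pair have equal costs. So two zeros $x,x'$ with the same support satisfy
\[
0=\langle G(x)-G(x'),x-x'\rangle=\sum_e\bigl(\tau_e(y_e)-\tau_e(y'_e)\bigr)(y_e-y'_e).
\]
Every term is nonnegative, so $\tau(y)=\tau(y')$. Hence $G(x)=G(x')$ and $s(x)=s(x')$.

Suppose that $s_p(z)>1$. We can then choose $1<\alpha<\beta<s_p(z)$ such that $D$ has no zero on the compact set $K=\{x\in X\colon\alpha\le s_p(x)\le\beta\}$. It follows that $\sum_{n\colon x(n)\in K}\gamma_n<\infty$. By Lemma \ref{lemma:2} and the choice of $z$, there are arbitrarily large $i<j$ with $s_p(x(i))<\alpha$, $s_p(x(j))>\beta$ and $x(n)\in K$ for $i<n<j$. But, with $R$ the diameter of $X$,
\[
|x(j)-x(i)|\le R\gamma_i+R\sum_{n>i\colon x(n)\in K}\gamma_n+\Bigl|\sum_{n=i}^{j-1}\xi(n)\Bigr|\longrightarrow0\qquad(i\to\infty).
\]
This contradicts the uniform continuity of $s_p$.
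\end{Proof}

\end{document}
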